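# Minimax Fast Rates for Multi-Turn Preference Games with Strongly Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online equilibrium learning in regularized two-player zero-sum Markov games, the multi-turn form of RLHF with general preferences. Logarithmic regret is known for every strongly convex regularizer in single-turn games under a coverage assumption. In multi-turn games it is known only for KL, at a cost cubic in the number of states and joint actions. We determine the minimax rate, with no coverage assumption, for a learner that explores by self-play. Consider horizon $H$, $S$ states per step, $A$ and $B$ actions, and a penalty that is bounded by the reward range and $1/L$-strongly convex in $\ell_1$. Whenever $L\gtrsim\min\{A,B\}+\log(A+B)$, finding an $\varepsilon$-equilibrium takes $\tilde\Theta(LH^4S(A+B)/\varepsilon)$ episodes for small $\varepsilon$, and the minimax regret is $\tilde\Theta(LH^4S(A+B))$. For every $L$, we obtain $\tilde O(LH^5S(A+B))$ regret with no equilibrium oracle, and the method extends to any number of players. It places its exploration bonus on exploitability, which decays like $1/n$, and never estimates a value function. Finally, our hard games are $H$ times easier under KL, so over several turns the strong convexity constant no longer determines the rate.

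## 1 Introduction

**Regularized Preference Games.** When preferences are intransitive, alignment is posed as the search for a Nash equilibrium of a zero-sum game with a penalty on each player's policy (Munos et al., 2024). The penalty changes the statistics of the problem: with KL, regret can be logarithmic in the number of rounds (Zhao et al., 2025; Wu et al., 2025). Lee et al. (2026) showed that strong convexity alone has this effect. Their result concerns single-turn, symmetric, generalized bilinear games. It needs a feature coverage assumption and an equilibrium oracle, and it has no matching lower bound.

**Beyond a Single Turn.** Dialogue and self-play training run over many turns (Shani et al., 2024), and the standard model for them is a Markov game. Here the best online fast rate is that of Nayak et al. (2025). It is specific to KL, and in a tabular game it equals $\tilde O(\eta H^7(SAB)^3)$, where $\eta^{-1}$ is the regularization coefficient. Without regularization, one can learn with $A+B$ in place of $AB$, but only at the slow rate $1/\varepsilon^2$ (Bai et al., 2020; Jin et al., 2021; Li et al., 2022).

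These two lines of work use conflicting methods. Fast rates come from squaring confidence widths of joint actions, whereas algorithms that scale with $A+B$ leave most joint actions unobserved. We therefore ask:

> *What is the optimal rate of learning in a multi-turn game, if all we know about the regularizer is that it is strongly convex?*

**Contributions.** Let $\beta^{-1}$ be the strong convexity constant and $L=\eta\beta$. The bounds below assume that the penalty is at most the reward range. The theorems cover all bounded penalties.

- **Certificates for Exploitability.** We construct an observable upper bound on the duality gap that contains no term of order $n^{-1/2}$ (**Section 3**).
- **Fast Regrets.** The certificate gives $\tilde O(LH^5S(A+B))$ regret for every regularizer. With item-wise features, the feature dimension replaces $A+B$ (**Section 4.1**). A second algorithm outputs Markov policies and has regret $\tilde O(H^4S(L(A+B)+AB))$ (**Section 4.2**).
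- **A Matching Lower Bound.** Regret of order $LH^4S(A+B)\log K$ over $K$ episodes is unavoidable (**Section 4.3**). To our knowledge, the resulting minimax rate is new even for single-agent MDPs.
- **One Exploring Player.** The upper bounds above let both players explore. If only one may explore, as in Lee et al. (2026) and Nayak et al. (2025), we still obtain logarithmic regret for every regularizer, in terms of an eluder dimension (**Section 4.4**).

## 2 Problem Setting

### 2.1 Regularized Markov Games

States lie in disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of size at most $S$. These are followed by a terminal state, where all values and bonuses are zero. An episode starts at $s_1\sim d_0$. Player 1 (max) has $A$ actions and player 2 (min) has $B$, with $\max\{A,B\}\ge2$. They act simultaneously and then observe a reward $r\in[0,1]$ and a state $s'$ in the next layer. The laws of $s_1$ and $(r,s')$ are unknown.

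At each state $s$, player $i$ has a known continuous regularizer $\psi_{i,s}$ on its simplex. It takes values in $[0,\Psi]$ and is $\beta^{-1}$-strongly convex with respect to $\|\cdot\|_1$. Suppressing $s$, write
$$\varphi_i=\psi_{i,s}/\eta,\qquad L=\eta\beta,\qquad R=H(1+\Psi/\eta).$$
A policy maps histories to action distributions. If $\mu_h,\nu_h$ are the distributions used at step $h$, define
$$J(\mu,\nu)=\mathbb E\sum_{h=1}^H\big[r_h-\varphi_1(\mu_h)+\varphi_2(\nu_h)\big],\qquad \mathrm{DGap}(\mu,\nu)=\sup_{\mu'}J(\mu',\nu)-\inf_{\nu'}J(\mu,\nu').$$
Regularized returns lie in $[-R,R]$, and $R\le2H$ when $\Psi\le\eta$. Strong convexity at the midpoint of two vertices gives $\Psi\ge1/(2\beta)$, and hence
$$LR\ge H/2. \tag{1}$$

For either player, let $\Phi(z)=\max_x\{\langle x,z\rangle-\varphi(x)\}$, and let $\mathrm{BR}(z)$ be the maximizer. The loss of playing $y$ against the payoff vector $z$ is $F(y,z)=\Phi(z)-\langle y,z\rangle+\varphi(y)$. Two standard consequences of strong convexity are
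$$F(y,z)\ge\frac{\|y-\mathrm{BR}(z)\|_1^2}{2L},\qquad \Phi(z')\le\Phi(z)+\langle \mathrm{BR}(z),z'-z\rangle+\frac L2\|z'-z\|_\infty^2. \tag{2}$$

### 2.2 Item-wise Features

Each player has known features $\phi_i(s,a)$ of dimension at most $d$. For each state and each action of the opponent, the mean reward and the transition probabilities are linear in $\phi_i(s,a)$. *Every game has this form with $d=\max\{A,B\}$*, by taking one-hot features. A bilinear preference $\frac12+\phi(a^1)^\top\Theta\phi(a^2)$ has it with features $(1,\phi)$.

Fix $s$ and $i$, and restrict to the span of the features. By the theorem of Kiefer and Wolfowitz (1960), some distribution $\rho_i$ on actions has second moment matrix $\Sigma$ with $\max_a\phi_i(s,a)^\top\Sigma^{-1}\phi_i(s,a)\le d$. Put $\kappa_i(a',a)=\phi_i(s,a')^\top\Sigma^{-1}\phi_i(s,a)$. For every $q$ that is linear in the features,
$$|\kappa_i|\le d,\qquad \mathbb E_{a\sim\rho_i}\kappa_i(a',a)^2\le d,\qquad \mathbb E_{a\sim\rho_i}[\kappa_i(a',a)q(a)]=q(a'). \tag{3}$$
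For one-hot features, $\rho_i$ is uniform.

### 2.3 Interaction Protocol and Regularized Regret

Before episode $k\le K$, the learner publishes a pair $(\mu^k,\nu^k)$. It then collects one trajectory, without a simulator or resets. Its regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathrm{DGap}(\mu^k,\nu^k).$$
Under **self-play exploration**, both players may act freely in the collected trajectory. Under **unilateral exploration**, one of them must follow its published policy. We use self-play exploration except in Section 4.4. A uniformly chosen published pair has expected gap $\mathbb E\,\mathrm{Reg}(K)/K$, so regret bounds also give sample complexities.

Let $\iota=\ln(10HSABK^2)$. We use the following form of Freedman's inequality (Beygelzimer et al., 2011), made time-uniform by Ville's inequality. If $\zeta_j$ are martingale differences and $\lambda>0$ satisfies $\lambda\zeta_j\le1$, then with probability at least $1-e^{-\iota}$, for all $n$,
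$$\sum_{j\le n}\zeta_j\le\lambda\sum_{j\le n}\mathbb E_{j-1}\zeta_j^2+\iota/\lambda. \tag{4}$$
For adapted $Y_j\in[0,M]$, taking $\zeta_j=\mathbb E_{j-1}Y_j-Y_j$ and $\lambda=1/(M(H+1))$ gives
$$\sum_{j\le n}\mathbb E_{j-1}Y_j\le\Big(1+\frac1H\Big)\sum_{j\le n}Y_j+4HM\iota. \tag{5}$$
We apply these along successive visits to a state, setting the increment to zero for visits that never occur.

## 3 A New Certificate for the Duality Gap

We first describe the learning rule at a single state. Put
$$n_0=\lceil12d\iota\rceil,\qquad c=700\,n_0LR^2\iota.$$
By (1), $c\ge350\,n_0HR\iota$.

**Probes.** Each state $s$ holds current strategies $x^1,x^2$. An episode that reaches $s$ may *probe* it. A probe uses a continuation policy that starts afresh in the next layer, and a bonus function $G$ on that layer with values in $[0,2R]$. Both are fixed before the episode.

1. Draw $I\in\{0,1,2\}$ uniformly. Player $i$ draws $a^i$ from $\rho_i$ if $I=i$, and from $x^i$ otherwise.
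2. Observe $(r,s')$ and finish the episode with the continuation policy. Let $Z^1$ be $r$ plus the regularized return of the remaining steps, and let $Z^2=-Z^1$.
3. Record
$$\hat q^i=3\cdot\mathbf 1\{I=i\}\,\kappa_i(\cdot,a^i)\,(Z^i+G(s')),\qquad \hat g=3\cdot\mathbf 1\{I=0\}\,G(s').$$

Condition on everything up to the arrival at $s$. By (3), the means of these records are
$$q^i(a)=\mathbb E[Z^i+G(s')\mid a^i=a,\ a^{-i}\sim x^{-i}],\qquad g=\mathbb E[G(s')\mid a^1\sim x^1,\ a^2\sim x^2].$$

**Runs.** A *run* groups successive probes of $s$ into rounds of $n_0$ probes. Let $\hat\ell^i_t$ be the average of $\hat q^i$ over round $t$. The strategy used in round $t$ is
$$x^i_t=\mathrm{BR}_i(z^i_t),\qquad z_1^i=0,\qquad z^i_{t+1}=z^i_t+\frac2t(\hat\ell^i_t-z^i_t). \tag{6}$$
We write $x^i_{(j)}$ for the strategy in force at probe $j$, and $k_j$ for the episode of that probe.

**Certified Policies.** Let $T_1=H$ and $T_{l+1}=\lfloor(1+1/H)T_l\rfloor$. Each state performs consecutive runs of $T_1,T_2,\dots$ rounds. Let $\mathcal B^k(s)$ be the set of probes in the last run completed at $s$ before episode $k$.

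The policy $\pi^k$ carries an index, initially $k$. At state $s$ with index $k$, it draws $j\in\mathcal B^k(s)$ uniformly, plays $(x^1_{(j)},x^2_{(j)})$, and changes its index to $k_j$. Its penalties are evaluated at these two strategies. Its *certificate* is
$$G^k(s)=\min\Big\{2R,\ \frac1{|\mathcal B^k(s)|}\Big[\Big(1+\frac1H\Big)\sum_{j\in\mathcal B^k(s)}\hat g_j+2c\Big]\Big\}. \tag{7}$$
If no run has been completed, both players use $\mathrm{BR}_i(0)$, the index is unchanged, and $G^k(s)=2R$.

The published policies $\mu^k,\nu^k$ are obtained by letting each player run its own private copy of the index process. Thus a player's action distribution at a history is the conditional mean of $x^i_{(j)}$ given that history.

**Theorem 3.1.** *Suppose each episode $k$ makes at most one probe, with continuation $\pi^k$ and bonus $G^k$. However the probed states are reached, with probability at least $1-1/K$,*
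$$\mathrm{DGap}(\mu^k,\nu^k)\le2\,\mathbb E_{s\sim d_0}G^k(s)\qquad\text{for all }k\le K.$$

### 3.1 Proof of Theorem 3.1

The proof applies (4) $2(A+B)$ times per round and three times per run. Rounds and runs are indexed by a state and the number of earlier probes there. There are therefore at most $7HSABK$ applications, and all hold with probability at least $1-1/K$. We work on this event.

**Regret at One State.** The following lemma allows the continuation and the bonus to change arbitrarily between probes.

**Lemma 3.2.** *For each run, each player $i$, each number $T$ of completed rounds, and all distributions $y$,*
$$\sum_{j\le n_0T}\Big[\langle y-x^i_{(j)},q^i_j\rangle-\varphi_i(y)+\varphi_i(x^i_{(j)})\Big]\le c.$$

*Proof.* Drop $i$ and put $\Lambda=3R$. Let $\ell_t$ be the average of $q_j$ over round $t$, and let $\xi_t=\ell_t-\hat\ell_t$. For a predictable vector $v$, (3) shows that $\zeta_j=\langle v,q_j-\hat q_j\rangle$ satisfies
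$$|\zeta_j|\le4d\Lambda\|v\|_1,\qquad\mathbb E_{j-1}\zeta_j^2\le3d\Lambda^2\|v\|_1^2. \tag{8}$$
Apply (4) within each round, with $v$ a signed coordinate vector and $\lambda=1/(6d\Lambda)$. This gives $\|\xi_t\|_\infty\le\Lambda$, so $\|\hat\ell_t\|_\infty\le2\Lambda$. Since $z_2=2\hat\ell_1$ and all later updates are convex combinations, $\|z_t\|_\infty\le4\Lambda$.

Write $F_t=F(y,z_t)$. The left side of the lemma, divided by $n_0$, equals
$$\mathcal R=\sum_{t\le T}\big[\langle y-x_t,\hat\ell_t-z_t\rangle+\langle y-x_t,\xi_t\rangle-F_t\big].$$
By (2) and (6),
$$\langle y-x_t,\hat\ell_t-z_t\rangle\le\frac t2(F_t-F_{t+1})+\frac{36L\Lambda^2}{t}.$$
Since $\sum_t\frac t2(F_t-F_{t+1})\le\frac12\sum_tF_t$ and $\sum_t1/t\le\iota$,
$$\mathcal R\le36L\Lambda^2\iota+\sum_{t\le T}\Big[\langle y-x_t,\xi_t\rangle-\frac12F(y,z_t)\Big]. \tag{9}$$

Next we replace $y$, which may depend on all the data, by a predictable sequence. Put $w_t=z_t+2\xi_t$, so that $\|w_t\|_\infty\le6\Lambda$. The summand in (9) is $\frac12[\langle y,w_t\rangle-\varphi(y)]$ plus a term free of $y$. Let $\bar w_t$ be the average of $w_1,\dots,w_t$, with $\bar w_0=0$, and let $y_t=\mathrm{BR}(\bar w_{t-1})$. By (2),
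$$t\Phi(\bar w_t)\le(t-1)\Phi(\bar w_{t-1})+\langle y_t,w_t\rangle-\varphi(y_t)+\frac{72L\Lambda^2}t.$$
Sum over $t$ and use $\sum_t[\langle y,w_t\rangle-\varphi(y)]\le T\Phi(\bar w_T)$. This shows that replacing $y$ by $y_t$ in (9) costs at most $36L\Lambda^2\iota$. The first inequality of (2) then gives
$$\mathcal R\le72L\Lambda^2\iota+\sum_{t\le T}\Big[\langle y_t-x_t,\xi_t\rangle-\frac{\|y_t-x_t\|_1^2}{4L}\Big].$$

Finally, apply (4) and (8) over the run, with $v=y_t-x_t$ in round $t$ and $\lambda=1/(8d\Lambda+12dL\Lambda^2)$. After division by $n_0$, the variance term is at most $\sum_t\|y_t-x_t\|_1^2/(4L)$. The last sum is therefore at most $\iota/(\lambda n_0)\le\Lambda+L\Lambda^2$. By (1), $\mathcal R\le700LR^2\iota$. ∎

**Propagating the Certificate.** Let $V_1^k(s)$ be the expected return of $\pi^k$ from $s$, and let $V_2^k=-V_1^k$. For a function $f$ on the next layer, put
$$(\mathcal Q^i_jf)(a)=\mathbb E[\pm r+f(s')\mid a^i=a,\ a^{-i}\sim x^{-i}_{(j)}],$$
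with the plus sign for player 1. With $n=|\mathcal B^k(s)|$, define
$$W_i^k(s)=\max_y\frac1n\sum_{j\in\mathcal B^k(s)}\Big[\langle y,\mathcal Q_j^iW_i^{k_j}\rangle-\varphi_i(y)+\varphi_{-i}(x^{-i}_{(j)})\Big].$$
A state with no completed run is treated as having one probe, with strategies $\mathrm{BR}_i(0)$ and $k_j=k$. The function $V_i^k$ obeys the same recursion with $y=x^i_{(j)}$ in the $j$th term.

We show by backward induction that $W_i^k\le V_i^k+G^k$. Both values lie in $[-R,R]$, so we may assume $G^k(s)<2R$. By construction,
$$q_j^i=\mathcal Q^i_j(V_i^{k_j}+G^{k_j}),\qquad\langle x^i_{(j)},q^i_j\rangle=\langle x^i_{(j)},\mathcal Q^i_jV_i^{k_j}\rangle+g_j.$$
The induction hypothesis gives $\mathcal Q_j^iW_i^{k_j}\le q^i_j$. Lemma 3.2 then yields
$$W_i^k(s)\le V_i^k(s)+\frac1n\Big[\sum_jg_j+c\Big].$$
Apply (5) to $\hat g_j\in[0,6R]$. Since $24HR\iota\le c$, the right side is at most $V^k_i(s)+G^k(s)$.

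**Combining the Two Players.** Let player $i$ use any history-dependent policy against the opponent's index process. Given the history and the current index, its action distribution is independent of the opponent's new draw $j$. By backward induction, its expected payoff is at most $\mathbb E_{d_0}W_i^k$ when the opponent's penalty is evaluated at $x^{-i}_{(j)}$. In $J$, that penalty is evaluated at the conditional mean of $x^{-i}_{(j)}$. By Jensen's inequality, this can only lower player $i$'s payoff. Hence
$$\mathrm{DGap}(\mu^k,\nu^k)\le\mathbb E_{d_0}[W_1^k+W_2^k]\le2\,\mathbb E_{d_0}G^k.\qquad∎$$

### 3.2 Discussions

The index process comes from V-learning (Bai et al., 2020; Jin et al., 2021), and the slowly growing runs from its stage-based variants (Zhang et al., 2020; Mao et al., 2022). Those algorithms keep upper confidence bounds on *values*. A value cannot be estimated faster than $n^{-1/2}$, with or without regularization. In (7), the value $V_i^k$ is never estimated. It enters only through unbiased rollouts, and it cancels in $W_i^k-V_i^k$. What remains is a small nonnegative quantity, for which the multiplicative bound (5) suffices.

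The update (6) is smooth fictitious play (Fudenberg and Levine, 1995) with twice the usual step. The larger step leaves half of the curvature in (9) to absorb the noise. Absorbing noise by curvature goes back to Kakade and Tewari (2008), and the auxiliary sequence $y_t$ is a device of Nemirovski et al. (2009).

## 4 From Certificates to Minimax Regret

### 4.1 Avoiding Joint Actions via Gap Optimism: $\tilde O(LH^5S(A+B))$

In episode $k$, the algorithm `Gap Optimism` publishes $(\mu^k,\nu^k)$ and draws a layer $h_k$ uniformly. Both players follow the current strategies of the states they visit until layer $h_k$. The algorithm probes the state reached there, with continuation $\pi^k$ and bonus $G^k$. Once the designs $\rho_i$ are fixed, its only optimization step is the map $\mathrm{BR}$.

**Theorem 4.1.** *For every game and all regularizers as in Section 2, `Gap Optimism` satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\lesssim LR^2H^3Sd\,\iota^3.$$
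*If $\Psi\le\eta$, this is at most of order $\eta\beta H^5S(A+B)\iota^3$.*

We need one counting lemma.

**Lemma 4.2.** *Cut at most $K$ nonnegative numbers $v_j$ into consecutive blocks of lengths $nT_1,nT_2,\dots$, the last possibly incomplete. Suppose $\bar v_j\le M$ in the first block. For $j$ in a later block with predecessor $\mathcal B$, suppose $\bar v_j\le|\mathcal B|^{-1}[(1+1/H)\sum_{j'\in\mathcal B}v_{j'}+\theta]$, where $\theta\ge0$. Then*
$$\sum_j\bar v_j\le(1+1/H)^2\sum_jv_j+nHM+6H\theta\iota.$$

*Proof.* The first block contributes at most $nHM$. Each later block contributes at most $(1+1/H)^2\sum_{\mathcal B}v_{j'}+2\theta$. Since $T_{l+1}\ge(1+\frac1{2H})T_l$, at most $1+3H\ln K\le3H\iota$ blocks are completed. ∎

*Proof of Theorem 4.1.* Let $p^k_h$ be the law of $s_h$ when both players follow the current strategies of episode $k$. Since $h_k$ is uniform,
$$X_h:=\mathbb E\sum_{k:h_k=h}G^k(s^k_h)=\frac1H\,\mathbb E\sum_k\langle p_h^k,G^k\rangle.$$
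The mean of $\hat g$ is the expected certificate one step later under the same strategies. So the expected sum of $\hat g$ over all probes in layer $h$ equals $X_{h+1}$, where $X_{H+1}=0$.

Apply Lemma 4.2 at each state with $v=\hat g$, $n=n_0$, $M=2R$ and $\theta=2c$. It gives
$$X_h\le(1+1/H)^2X_{h+1}+13\,SHc\iota,$$
and so $X_1\le13e^2SH^2c\iota$. By Theorem 3.1, $\mathbb E\,\mathrm{Reg}(K)\le2HX_1+2R$. Finally, $c\lesssim LR^2d\iota^2$. ∎

**Remark (Many Players).** The zero-sum property was used only when adding the two players' bounds. Suppose there are $m$ players, each with its own reward and penalty. Draw $I$ from $\{0,\dots,m\}$ and replace the factor $3$ by $m+1$. Replace $d$ by $md$ in $n_0$ and (8), and replace $AB$ by $\sum_iA_i$ in $\iota$. The same proof shows that no player gains more than $\mathbb E_{d_0}G^k$ by deviating from $\pi^k$. Thus regularized coarse correlated equilibria can be learned from $\tilde O(LR^2H^3Smd/\varepsilon)$ episodes.

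### 4.2 Optimal Horizon via Cover-Then-Solve: $\tilde O(H^4S(L(A+B)+AB))$

`Gap Optimism` loses a factor $H$ because each certificate uses only a $1/H$ fraction of a state's probes. The algorithm `Cover-Then-Solve` avoids this loss. It first learns policies that visit every state about as often as any joint policy requires. It then solves the layers from last to first, with a single run at each state. Appendix A gives the algorithm and its analysis.

**Theorem 4.3.** *For $K\ge H$, `Cover-Then-Solve` uses at most $3K$ episodes and outputs Markov policies with*
$$\mathbb E\,\mathrm{DGap}(\mu,\nu)\lesssim\frac{LR^2H^2Sd\,\iota^3+RH^3SAB\,\iota^2}{K}.$$
*Restarting it with doubled budgets and publishing the latest output gives expected regret $\tilde O(LR^2H^2Sd+RH^3SAB)$.*

Joint actions appear only in the second term, which does not grow with $L$.

### 4.3 A Matching Lower Bound: $\Omega(LH^4S(A+B)\log K)$

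**Theorem 4.4.** *Let $H\ge2$, $S\ge3$ and $L\ge16\ln(A+B)$, and put $K_0=L^2H^5S(A+B)$. There are regularizers with $\eta\beta=L$ and $\Psi\le\eta$, and a prior on games, such that any pair computed from at most $k$ episodes satisfies*
$$\mathbb E\,\mathrm{DGap}(\mu,\nu)\gtrsim\frac{LH^4S(A+B)}{k+K_0}.$$
*Consequently, every learner has $\mathbb E\,\mathrm{Reg}(K)\gtrsim LH^4S(A+B)\ln(1+K/K_0)$.*

The hard games are long chains with many exits at every step. The penalty makes the optimal policy sensitive to each exit, but an episode can test only one of them. The proof is in Appendix B.

Since $AB\le\min\{A,B\}(A+B)$, Theorems 4.3 and 4.4 give our main result.

**Corollary 4.5 (Minimax Rate).** *Under the conditions of Theorem 4.4, suppose also that $L\ge\min\{A,B\}$. Consider all games and all regularizers with $\eta\beta=L$ and $\Psi\le\eta$. For $\varepsilon$ below a constant multiple of $1/(LH)$, the minimax number of episodes needed for expected gap $\varepsilon$ is*
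$$\tilde\Theta\big(\eta\beta H^4S(A+B)/\varepsilon\big).$$
*For $K\ge K_0$, the minimax expected regret is $\tilde\Theta(\eta\beta H^4S(A+B))$.*

For MDPs, the condition $L\ge\min\{A,B\}$ holds automatically. When it fails, Theorem 4.1 is within a factor $H$ of the lower bound, up to logarithms.

**Discussions.** The games of Theorem 4.4 are easier under KL. By the chain rule, each of their fewer than $S$ chains becomes a KL-regularized bandit with at most $HA$ arms and rewards in $[0,H]$, where we take $A\ge B$. Ji et al. (2026) prove regret $\tilde O(\eta N)$ for $N$ arms with rewards in $[0,1]$. After rescaling, this gives $\tilde O(\eta H^3SA)$ on our family. KL and the regularizer of Appendix B both have $\beta=O(1)$, yet their regrets on the same games differ by a factor $H$, up to logarithms.

### 4.4 Unilateral Exploration with General Model Classes

We now require one player to follow its published policy. Let $\mathcal M$ be a finite class of at least two models that contains the true one. A model specifies a discrete law of $(r,s')$ at each triple $z=(s,a^1,a^2)$. Put $\lambda_0=2\ln(|\mathcal M|HK)$. Following the eluder dimension used by Wu et al. (2025), define
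$$D=\max_h\ \sup_{z_1,\dots,z_K}\ \sum_{k\le K}\ \max_{M,M'\in\mathcal M}\frac{\mathrm{TV}^2(M(z_k),M'(z_k))}{\lambda_0+\sum_{l<k}\mathrm{TV}^2(M(z_l),M'(z_l))},$$
where the triples range over layer $h$.

**Theorem 4.6.** *For all regularizers as in Section 2, there is a learner that publishes Markov policies, lets one player deviate at one step of each episode, and satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\le80\,LR^2H^3D\lambda_0+2R.$$

Appendix C proves this through a multi-turn version of the quadratic gap bound of Lee et al. (2026), with optimism in place of skew-symmetry. The bound has no explicit dependence on the numbers of states and actions, but $D$ does count joint actions in a tabular game. For single-turn symmetric preferences, only the min-player needs to deviate, and $\mathrm{Reg}(K)$ is twice the max-regret of Lee et al.

**Relations to Prior Works.** For single-agent regularized MDPs, Tiapkin et al. (2023, 2024) established $1/\varepsilon$ rates, including a sample complexity of $\tilde O(\eta H^5S^2A/\varepsilon)$. Corollary 4.5 saves a factor $HS$ for bounded penalties. Bounding a regularized gap by squared widths is due to these authors and to Zhao et al. (2025), and Nayak et al. (2025) carried it to KL-regularized games. Chen et al. (2026) study KL-regularized Markov games offline. The backward pass in Theorem 4.3 follows Bagnell et al. (2003), and its cover uses $1/n$ rewards as in Ménard et al. (2021). The stage game in Theorem 4.6 is a regularized form of the one in Bai and Jin (2020).

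## 5 Conclusion

Strong convexity gives logarithmic regret in Markov games without coverage, and under self-play exploration it does so without dependence on the number of joint actions. When $\eta\beta\gtrsim\min\{A,B\}+\log(A+B)$, the worst-case regret is $\tilde\Theta(\eta\beta H^4S(A+B))$.

Three questions remain open. For smaller $\eta\beta$, our bounds differ by a factor of up to $H$. The optimal horizon exponent for KL itself is not determined. Finally, we do not know whether the $A+B$ fast rate is attainable under unilateral exploration. The last-iterate method of Zhang (2026) for unregularized matrix games may help with this.

## Appendix A: Proof of Theorem 4.3

Write $\mathbf a$ for a joint action and $Pf(s,\mathbf a)=\mathbb E[f(s')\mid s,\mathbf a]$. For Markov policies, let $V^{\mu,\nu}$ be the regularized value. Let $V^{\dagger,\nu}$ and $V^{\mu,\dagger}$ be the values under best responses.

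### A.1 The Algorithm

**Cover.** Run $K$ episodes, updating only between episodes. Let $N^k(s)$ be the number of visits to $s$ before episode $k$, and put
$$N_0=4Hc/R,\qquad u^k(s)=\frac{N_0}{N_0+N^k(s)}.$$
Cut the visits to each $(s,\mathbf a)$ into blocks of lengths $T_1,T_2,\dots$. Until the first block is complete, set $U^k(s,\mathbf a)=1$. Afterwards, with $\mathcal B$ the last completed block, set
$$U^k(s,\mathbf a)=\frac1{|\mathcal B|}\Big[\Big(1+\frac1H\Big)\sum_{j\in\mathcal B}U^{k_j}(s'_j)+4H\iota\Big].$$
Here $k_j$ and $s'_j$ are the episode and next state of visit $j$, and
$$U^k(s)=\min\{1,\ u^k(s)+\max_{\mathbf a}U^k(s,\mathbf a)\}.$$
Episode $k$ follows the joint policy that maximizes $U^k(s,\cdot)$.

**Solve.** For $h=H,\dots,1$, run $\lceil K/H\rceil$ episodes. Each follows one of the $K$ covering policies, chosen uniformly, up to layer $h$. It probes the state reached, with $G=0$ and with the policy $(\mu,\nu)$ already fixed on later layers. Each state performs one open-ended run. At the end of the layer, $\mu_s$ and $\nu_s$ are the averages of $x_t^1$ and $x_t^2$ over completed rounds. If there are none, they are $\mathrm{BR}_1(0)$ and $\mathrm{BR}_2(0)$.

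### A.2 Main Proof

The proof uses (4) at most $10HSABK$ times. The failure event adds at most $2R/K$ to the expected gap, so we work on its complement $\mathcal E$.

**1. Quality of the Cover.** Let $N=N^{K+1}$ and $u=u^{K+1}$, and define
$$U^\star(s)=\min\{1,\ u(s)+\max_{\mathbf a}PU^\star(s,\mathbf a)\}.$$
Each $U^{k_j}$ is fixed before its episode. So (5) gives $U^k(s,\mathbf a)\ge|\mathcal B|^{-1}\sum_{j\in\mathcal B}PU^{k_j}(s,\mathbf a)$ once a block is complete. Since $u^k\ge u$ and $U^\star\le1$, backward induction gives $U^k\ge U^\star$ for all $k$.

Let $X_h=\sum_kU^k(s^k_h)$. The rewards $u^k$ collected at any one state sum to at most $N_0\iota$. Apply Lemma 4.2 at each $(s,\mathbf a)$ with $n=M=1$ and $\theta=4H\iota$. On every sample path,
$$X_h\le(1+1/H)^2X_{h+1}+SN_0\iota+25\,SABH^2\iota^2.$$
Therefore
$$K\,\mathbb E\big[\mathbf 1_{\mathcal E}\langle d_0,U^\star\rangle\big]\le\mathbb EX_1\le e^2\big(HSN_0\iota+25H^3SAB\iota^2\big). \tag{10}$$

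**2. Number of Probes.** Let $\bar N(s)$ be the sum of the probabilities with which the covering policies reach $s$. Let $n(s)$ be the number of probes of $s$. With $\lambda=1$, (4) gives $N(s)\le2\bar N(s)+\iota$. With $\lambda=1/2$, it gives $\bar N(s)/H\le2n(s)+4\iota$. Hence $N(s)\le4H(n(s)+3\iota)$. Using $c/R\ge3\iota$, we get
$$\min\Big\{2R,\frac{4c}{n(s)}\Big\}\le\frac{8c}{n(s)+2c/R}\le\frac{8c}{N(s)/(4H)+c/R}=8R\,u(s). \tag{11}$$

**3. From Local to Global Gaps.** During the run at $s$, the players face the fixed matrix $Q(\mathbf a)=\mathbb E[r+V^{\mu,\nu}(s')\mid s,\mathbf a]$. Suppose $T\ge1$ rounds are completed. Add the two inequalities of Lemma 3.2. The bilinear terms at the played strategies cancel, and Jensen's inequality gives, for all $y,y'$,
$$\big[y^\top Q\nu_s-\varphi_1(y)+\varphi_2(\nu_s)\big]-\big[\mu_s^\top Qy'-\varphi_1(\mu_s)+\varphi_2(y')\big]\le\frac{2c}{n_0T}\le\frac{4c}{n(s)}.$$
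Take $y'=\mu_s$ and let $\Gamma=V^{\dagger,\nu}-V^{\mu,\nu}\ge0$. The Bellman equation for the best response gives
$$\Gamma(s)\le\min\Big\{2R,\ \frac{4c}{n(s)}+\max_{\mathbf a}P\Gamma(s,\mathbf a)\Big\}.$$
This also holds when $T=0$, because then $4c/n(s)\ge2R$. By (11) and backward induction, $\Gamma\le8RU^\star$. The same bound holds for the min-player, so $\mathrm{DGap}(\mu,\nu)\le16R\langle d_0,U^\star\rangle$. Now (10) and $c\lesssim LR^2d\iota^2$ prove the gap bound.

Under doubling, the first epoch costs $O(HR)$ regret. Each of the $O(\log K)$ later epochs costs at most a constant times the numerator in the theorem. ∎

## Appendix B: Proof of Theorem 4.4

By exchanging the players and replacing $r$ by $1-r$, we may assume $A\ge B$. By rescaling $\psi$, we may take $\beta=8$ and $\eta=L/8$.

**The Regularizer.** Label the max-player's actions $0,1,\dots,n$, where $n=A-1$. Describe a strategy by $x=(x_1,\dots,x_n)$, and set
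$$\psi(x)=\sum_{a=1}^nf(x_a),\qquad f(t)=\Big(t+\frac1n\Big)\ln(1+nt)-t.$$
Then $f'(t)=\ln(1+nt)$, $f''(t)=1/(t+1/n)$ and $0\le\psi\le2\ln A\le\eta$. By Cauchy–Schwarz,
$$\sum_af''(x_a)v_a^2\ge\|v\|_1^2/2. \tag{12}$$
Including coordinate $0$ at most doubles $\ell_1$ distances, so $\psi$ is $\frac18$-strongly convex on the simplex. Playing action $0$ costs nothing. The min-player has the analogous regularizer, or zero if $B=1$.

**The Games.** Put $H_1=\lfloor H/2\rfloor$, $H_2=H-H_1$, $S_1=S-2$ and $\Delta=1/(16\eta H)$. There are $S_1$ chains of length $H_1$, and the episode starts at the top of a uniformly chosen one. The other two states of each layer are *win* and *lose*, which persist once entered. The win state pays $1$ at each of the last $H_2$ steps, and all other rewards are zero. The min-player's actions have no effect.

At step $h$ of chain $l$, action $0$ continues along the chain. At the end of the chain, it leads to win with probability $\frac12$. Action $a\ge1$ is an *exit* $e=(l,h,a)$. It leads to win with probability $\frac12+\theta_e$ and to lose otherwise.

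The $\theta_e$ are independent, each with a squared-cosine density on $[\Delta/(2H_2),\Delta/H_2]$ that vanishes at both endpoints. This prior has Fisher information $I_0=4\pi^2(2H_2/\Delta)^2\lesssim\eta^2H^4$.

**1. The Optimal Policy.** Fix a chain, and write the max-player's optimal value at step $h$ as $H_2/2+v_h$. Then $v_{H_1+1}=0$ and
$$v_h=v_{h+1}+\max_x\sum_a\big[x_a(H_2\theta_{l,h,a}-v_{h+1})-f(x_a)/\eta\big].$$
If $0\le v_{h+1}\le\Delta/8$, the maximizer is the interior point
$$x^\star_e=\frac{\exp(\eta(H_2\theta_e-v_{h+1}))-1}{n}\in\Big(0,\frac1{8Hn}\Big],$$
and $0\le v_h-v_{h+1}\le\Delta/(8H)$. By induction, the condition holds at every step. Since $v_{h+1}$ does not depend on $\theta_e$,
$$\partial x_e^\star/\partial\theta_e\ge\eta H_2/n. \tag{13}$$

**2. From the Gap to an Estimation Error.** Let $\nu_0$ always play action $0$, and let $V^\star=\sup_{\mu'}J(\mu',\nu_0)$. Since $\varphi_2\ge0$, we have $\mathrm{DGap}(\mu,\nu)\ge V^\star-J(\mu,\nu_0)$.

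Against $\nu_0$, only one history reaches step $h$ of chain $l$. Let $x_{l,h}$ be the strategy of $\mu$ there, and let $\sigma_{l,h}$ be the probability of getting there from the top of the chain. Let $\mathcal D$ be the Bregman divergence of $\psi$. Telescoping the optimal values along the trajectory gives
$$\mathrm{DGap}(\mu,\nu)\ge\frac1{\eta S_1}\sum_{l,h}\sigma_{l,h}\,\mathcal D(x_{l,h},x^\star_{l,h}).$$

Put $\tilde x_e=\min\{x_e,1/(8Hn)\}$. We claim that in each chain
$$\sum_h\sigma_h\,\mathcal D(x_h,x_h^\star)\ge\frac n8\sum_{h,a}(\tilde x_{h,a}-x^\star_{h,a})^2. \tag{14}$$

Suppose first that every $\sigma_h\ge\frac12$. Clipping moves each coordinate toward $x^\star$, and $f''\ge n/2$ on $[0,1/n]$. These two facts give (14).

Otherwise, let $h_0$ be the last step with $\sigma_{h_0}\ge\frac12$. Then $\sum_{h\le h_0}\|x_h\|_1\ge\frac12$, while $\sum_h\|x_h^\star\|_1\le\frac18$. By (12) and Cauchy–Schwarz, the left side of (14) is at least $\frac18(3/8)^2/H=9/(512H)$. The right side is at most $1/(512H)$.

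This proves (14), and so
$$\mathrm{DGap}(\mu,\nu)\ge\frac n{8\eta S_1}\sum_e(\tilde x_e-x_e^\star)^2. \tag{15}$$

**3. The Estimation Bound.** We use the van Trees inequality (Gill and Levit, 1995). For a prior as above and data with Fisher information $\mathcal I(\theta)$, it states that every estimator of a smooth function $\gamma(\theta)$ has mean squared error at least $(\mathbb E\gamma')^2/(\mathbb E\mathcal I+I_0)$.

Let $N_e$ count the uses of exit $e$. The score for $\theta_e$ is a sum of martingale differences, one per use, each with variance $1/(\frac14-\theta_e^2)\le5$. Apply the inequality with the other parameters fixed, use (13), and average by Jensen's inequality:
$$\mathbb E(\tilde x_e-x_e^\star)^2\ge\frac{(\eta H_2/n)^2}{5\,\mathbb EN_e+I_0}.$$
There are $S_1H_1n$ exits. Each episode uses at most one, so $\sum_eN_e\le k$. By convexity and (15),
$$\mathbb E\,\mathrm{DGap}(\mu,\nu)\ge\frac{\eta H_1^2H_2^2S_1n}{8(5k+S_1H_1nI_0)}\gtrsim\frac{LH^4SA}{k+K_0}.$$
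The prior does not depend on $k$, so summing over $k=0,\dots,K-1$ gives the regret bound. ∎

## Appendix C: Proof of Theorem 4.6

**1. Confidence Sets.** Let $M^\star$ be the true model, and let $z_h^l$ be the triple visited at step $h$ of episode $l$. Let $\hat M^k_h$ maximize the likelihood of the earlier observations in layer $h$. Define
$$\mathcal C_h^k=\Big\{M:\ \sum_{l<k}\mathrm{TV}^2(M(z_h^l),\hat M_h^k(z_h^l))\le\lambda_0\Big\}.$$
For one observation, the square root of the likelihood ratio of $M$ to $M^\star$ has mean at most $\exp(-\mathrm{TV}^2/2)$. Apply Ville's inequality to the resulting supermartingale, and take a union bound over $M$ and $h$. The likelihood ratio of $\hat M_h^k$ is at least one. So with probability at least $1-1/K$, we have $M^\star\in\mathcal C_h^k$ for all $k$ and $h$.

Let $\omega^k(z)$ be the total variation diameter of $\{M(z):M\in\mathcal C^k_h\}$. Any two members of $\mathcal C^k_h$ have cumulative squared distance at most $4\lambda_0$ on the past data. Hence
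$$\sum_k\omega^k(z_h^k)^2\le5\lambda_0D\qquad\text{for each }h. \tag{16}$$

**2. The Learner.** Drop $k$. Going backward through the layers, define at each state the matrices
$$\overline Q=\max_{M\in\mathcal C_h}\mathbb E_M[r+\overline V(s')],\qquad\underline Q=\min_{M\in\mathcal C_h}\mathbb E_M[r+\underline V(s')],\qquad\delta=\overline Q-\underline Q,$$
with entrywise extrema. The maps $\mathrm{BR}_i$ are continuous, so Brouwer's theorem gives strategies with
$$\mu=\mathrm{BR}_1(\overline Q\nu),\qquad\nu=\mathrm{BR}_2(-\underline Q^\top\mu).$$
Set $\overline V=\mu^\top\overline Q\nu-\varphi_1(\mu)+\varphi_2(\nu)$, and define $\underline V$ in the same way from $\underline Q$.

The learner publishes $(\mu,\nu)$ and draws a player and a step uniformly. It follows $(\mu,\nu)$ except for that player at that step. There, player 1 would take an action maximizing $\delta\nu$, and player 2 an action maximizing $\delta^\top\mu$.

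**3. A Quadratic Bound on the Gap.** Suppose $M^\star\in\mathcal C_h$ for every $h$. Since $\Phi_i$ is monotone, backward induction gives
$$\underline V\le V^{\mu,\dagger}\le V^{\dagger,\nu}\le\overline V.$$
Therefore $Q^{\dagger,\nu}=\mathbb E[r+V^{\dagger,\nu}(s')]$ lies between $\underline Q$ and $\overline Q$. At each state,
$$V^{\dagger,\nu}-V^{\mu,\nu}=F_1(\mu,Q^{\dagger,\nu}\nu)+\mathbb E_{\mu,\nu}\big[(V^{\dagger,\nu}-V^{\mu,\nu})(s')\big].$$
Because $\mu=\mathrm{BR}_1(\overline Q\nu)$, the second inequality of (2) bounds the first term by $\frac L2\|\delta\nu\|_\infty^2$. Unrolling, and treating the min-player in the same way, gives
$$\mathrm{DGap}(\mu,\nu)\le\frac L2\,\mathbb E_{\mu,\nu}\sum_{h=1}^H\big[\|\delta\nu\|_\infty^2+\|\delta^\top\mu\|_\infty^2\big](s_h). \tag{17}$$

**4. Summing the Widths.** Both $r+\overline V(s')$ and $r+\underline V(s')$ lie in $[-R,R]$. Hence
$$\delta\le4R\omega+P(\overline V-\underline V),\qquad\overline V-\underline V=\mu^\top\delta\nu.$$
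Unroll this along the exploring trajectory. Each norm in (17) is then at most $4R\,\mathbb E[\sum_{h'\ge h}\omega(z_{h'})\mid s_h]$ under the corresponding deviation. Its square is at most $16R^2H\,\mathbb E[\sum_{h'\ge h}\omega(z_{h'})^2\mid s_h]$. Each deviation is chosen with probability $1/(2H)$, so
$$\mathrm{DGap}(\mu^k,\nu^k)\le16LR^2H^2\,\mathbb E_{k-1}\sum_h\omega^k(z_h^k)^2.$$
Sum over $k$, apply (16), and add $2R$ for the failure event. This proves the bound.

**The Symmetric Single-Turn Case.** Suppose $H=1$, all models are skew-symmetric preference models, and the players share a regularizer. Then $\underline Q=1-\overline Q^\top$ entrywise, and $\delta$ is symmetric. We may therefore choose $\mu=\nu=\mathrm{BR}(\overline Q\mu)$. The two terms of (17) coincide, so deviations by the min-player alone suffice. ∎
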